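# FRÉCHET DIFFERENTIABILITY OF M-FUNCTIONALS AND UNIFORM CONSISTENCY OF THE JACKKNIFE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A necessary and sufficient condition is given for an M-functional of distributions on the real line to be Fréchet differentiable at $F$ in the sup-norm. The functional is assumed continuous at $F$, with a criterion that is Lipschitz in the parameter in total variation and nondegenerate at its minimum. For convex criteria, the same condition is necessary and sufficient for the delete-$d$ jackknife, with $d$ a fraction of $n$, to be consistent uniformly over $n^{-1/2}$-neighborhoods of $F$. For location estimators with a score $\psi$ of bounded variation, monotone or not, and $F$ with a bounded, continuous and positive density, both properties are equivalent to Zygmund's condition $\int|\psi(x+h)-2\psi(x)+\psi(x-h)|dx=o(h)$. In the same setting, the jackknife is consistent under every rounding of the data to a grid of width $O(n^{-1/2})$ if and only if the Fourier transform of $d\psi$ vanishes at infinity.

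Keywords: Jackknife; Fréchet differentiability; M-estimators; Zygmund smoothness; Rounding.

## 1. Introduction

Shao (1988a) studied the delete-$d$ jackknife of Shao and Wu (1989) when a fixed fraction of the sample is deleted and polynomially many subsets are drawn at random. He proved its consistency for functionals that are Fréchet differentiable in the sup-norm, and for weakly differentiable functionals that are consistent on all the subsets drawn. His application to M-estimators assumes that the score is continuous in the parameter in the total variation norm, a condition which goes back to Boos and Serfling (1980); see also Shao (1988b, 1993). This raises two questions. Exactly which M-functionals are differentiable in this sense? And what does the jackknife lose when the differentiability is absent?

Other sufficient conditions for Fréchet differentiability were found by Clarke (1983, 1986). More functionals can be treated by passing to compact differentiability (Heesterman and Gill, 1992) or to other norms (Dudley, 1992). The closest converse results are those of Bednarski, Clarke and Kolkiewicz (1991), who derive Fréchet differentiability from an expansion of the estimator that is uniform over shrinking neighborhoods, and of Bednarski and Clarke (1998) for the Cramér–von Mises norm. We know of no earlier explicit condition on the criterion that is both necessary and sufficient, nor of a result deducing Fréchet differentiability from the behavior of a variance estimator.

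Section 2 gives both, under the regularity conditions (A1)–(A3) stated there. The total variation condition becomes exact when it is applied to the first order remainder of the criterion and the variation is computed only at the resolution of the parameter increment. The jackknife is consistent at $F$ itself with or without this condition. For convex criteria, however, its failure makes the jackknife converge to a random limit under some distributions within $O(n^{-1/2})$ of $F$. Section 3 treats location estimators. There the exact condition is smoothness of the score in the sense of Zygmund (1945), which lies strictly between continuity and absolute continuity. A different and strictly weaker condition governs rounded data.

## 2. The main results

Let $\mathbf F$ be the set of all distribution functions on $\mathbf R$, $\|\ \|$ the sup-norm and $\|\ \|_V$ the total variation. We use freely the inequality $|\int g\,d(G-F)|\le\|g\|_V\|G-F\|$. Fix $F\in\mathbf F$, $\theta\in\mathbf R^p$ and an open convex neighborhood $N$ of $0$ in $\mathbf R^p$. For a criterion $\rho(x,t)$ that is Borel in $x$, put

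$$\rho_t(x)=\rho(x,\theta+t)-\rho(x,\theta),\qquad M_G(t)=\int\rho_t\,dG,\qquad t\in N.$$

An M-functional is a map $T:\mathbf F\to\mathbf R^p$ with $T(F)=\theta$ such that $T(G)-\theta$ minimizes $M_G$ over $N$ whenever it lies in $N$. Any selection of global minimizers with $T(F)=\theta$ qualifies. We assume that $T$ of an empirical distribution is measurable, and use the following conditions.

**(A1)** For some $B$ and all $s,t\in N$, $\ \sup_x|\rho_t(x)-\rho_s(x)|+\|\rho_t-\rho_s\|_V\le B|t-s|$.

**(A2)** $M_F(t)=\frac12t\cdot\Gamma t+o(|t|^2)$ with $\Gamma$ positive definite. There is a bounded Borel function $\dot\rho$ such that $\int|\rho_t-t\cdot\dot\rho|dF=o(|t|)$, and $\Sigma=\int\dot\rho\dot\rho^\tau dF$ is nonsingular.

**(A3)** $T(G)\to\theta$ as $\|G-F\|\to0$.

Condition (A2) determines $\dot\rho$ only $F$-almost everywhere, and gives $\int\dot\rho\,dF=0$. Scores with jumps are allowed. Under (A1) and (A2), condition (A3) holds for global minimizers of a convex criterion. For nonconvex criteria see Proposition 2(ii) of Shao (1988a). Write $\sigma^2=\Gamma^{-1}\Sigma\Gamma^{-1}$.

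Let $X_1,\dots,X_n$ be i.i.d., let $d$ be the integer part of $\lambda n$ with $0<\lambda<1$, and let $m/n^\delta\to1$ for some $\delta>0$. Independently of the data, draw subsets $s_1,\dots,s_m$ of $\{1,\dots,n\}$ of size $n-d$ at random, with or without replacement. Let $F_{ns}$ be the empirical distribution of $\{X_i:i\in s\}$, $\hat\theta_s=T(F_{ns})$, and $\bar\theta$ the average of the $\hat\theta_{s_v}$. The jackknife estimator of $\sigma^2/n$ is

$$s_d^2(m)=\frac{n-d}{dm}\sum_{v=1}^m(\hat\theta_{s_v}-\bar\theta)(\hat\theta_{s_v}-\bar\theta)^\tau .$$

**Definition.** (i) $T$ is Fréchet differentiable at $F$ with influence curve $\phi$ if $\phi$ is bounded and Borel, $\int\phi\,dF=0$, and

$$T(G)-T(F)=\int\phi\,d(G-F)+o(\|G-F\|)\tag{2.1}$$

as $\|G-F\|\to0$. Following Shao (1988a), $T$ is weakly differentiable if (2.1) holds as $\|G-F\|+|T(G)-T(F)|\to0$.

(ii) $s_d^2(m)$ is locally uniformly consistent at $F$ if, for all $L,\eta>0$,

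$$\sup_{\|G-F\|\le Ln^{-1/2}}P_G\big(|ns_d^2(m)-\sigma^2|>\eta\big)\to0 .$$

Boundedness of $\phi$ is no restriction, since $\phi$ must be integrable under every $G$ near $F$.

For an integer $k\ge1$, let $q_j=\inf\{x:F(x)\ge j/k\}$ for $0<j<k$, with $q_j=-\infty$ for $j\le0$ and $q_j=\infty$ for $j\ge k$. Let $I_j=[q_{j-1},q_j]\cap\mathbf R$ and $\operatorname{osc}(g;I)=\sup_{x,y\in I}|g(x)-g(y)|$. The variation of $g$ at resolution $1/k$ is

$$V_k(g)=\sum_{j=1}^k\operatorname{osc}(g;I_j)\le\|g\|_V .$$

This is a discrete relative of the averaged modulus of Sendov and Popov (1988). With $k(t)=\lceil1/|t|\rceil$, our condition is

$$V_{k(t)}(\rho_t-t\cdot\dot\rho)=o(|t|)\qquad\text{as }t\to0 .\tag{2.2}$$

**Theorem 1.** Assume (A1) and (A2).

(i) If (2.2) holds for some version of $\dot\rho$, then $T$ is weakly differentiable at $F$ with $\phi=-\Gamma^{-1}\dot\rho$.

(ii) Under (A3), $T$ is Fréchet differentiable at $F$ if and only if (2.2) holds for some version of $\dot\rho$.

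**Theorem 2.** Assume (A1)–(A3).

(i) If $T$ is Fréchet differentiable at $F$, then $s_d^2(m)$ is locally uniformly consistent at $F$.

(ii) Suppose that $\rho_t(x)$ is convex in $t$ for every $x$ and $T$ is not Fréchet differentiable at $F$. Then for every $L>0$ there are $G_n$ with $\|G_n-F\|\le Ln^{-1/2}$ under which $ns_d^2(m)$ has a nondegenerate limit distribution along a subsequence.

In case (ii), $ns_d^2(m)$ is not consistent for any nonrandom target, so the failure cannot be repaired by redefining $\sigma^2$. The distribution $F$ may have atoms and gaps in both theorems.

Two familiar routes to differentiability lead to (2.2). Let $p=1$. Continuity of the score in total variation gives $\|\rho_t-t\dot\rho\|_V=o(|t|)$. Alternatively, suppose that $\rho_t=t\dot\rho+t^2g+o(t^2)$ uniformly in $x$, with $g$ bounded and $F$-almost everywhere continuous. Then $V_k(g)=o(k)$ by Lemma 1 below and weak convergence, and (2.2) again follows.

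The proofs need five lemmas. Put

$$\Omega(g,\varepsilon)=\sup\Big\{\Big|\int g\,d(G-F)\Big|:\|G-F\|\le\varepsilon\Big\}.$$

**Lemma 1.** For a bounded real Borel function $g$ and $a\ge1$,

$$\frac{V_k(g)}{2k}\le\Omega(g,1/k)\le\frac{3V_k(g)}{k},\qquad \Omega(g,a\varepsilon)\le a\,\Omega(g,\varepsilon).$$

**Proof.** Let $\|G-F\|\le1/k$ and $(j-1)/k<u<j/k$. The quantile $F^{-1}(u)$ lies in $I_j$, and $G^{-1}(u)$ lies in $[q_{j-2},q_{j+1}]$. Hence $|g(G^{-1}(u))-g(F^{-1}(u))|$ is at most the sum of the oscillations on $I_j$ and its neighbors. Integration in $u$ gives the upper bound.

For any points $x_j\in I_j$, the distribution with mass $1/k$ at each $x_j$ is within $1/k$ of $F$. Choose the $x_j$ first to nearly maximize and then to nearly minimize $g$ on $I_j$. Subtracting the two integrals gives the lower bound. The last assertion holds because $F+(G-F)/a\in\mathbf F$. □

By Lemma 1, (2.2) is unaffected by an invertible linear change of parameter. For the rest of this section we assume (A1) and (A2), and take $\theta=0$ and $\Gamma=I$. Thus $\sigma^2=\Sigma$.

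Call $(\varepsilon_j,G_j)$ a *local sequence* if $0<\varepsilon_j\to0$ and $\|G_j-F\|=O(\varepsilon_j)$. The functions

$$\beta_j(u)=\varepsilon_j^{-2}\int\rho_{\varepsilon_ju}\,d(G_j-F)$$

vanish at $0$ and have Lipschitz constants at most $B\|G_j-F\|/\varepsilon_j$. Along a subsequence they therefore converge locally uniformly to a Lipschitz function $\beta$ on $\mathbf R^p$. We call such a limit a *profile*. Along that subsequence,

$$\varepsilon_j^{-2}M_{G_j}(\varepsilon_ju)\to\tfrac12|u|^2+\beta(u)\quad\text{locally uniformly}.\tag{2.3}$$

Under (A3) there is $\varepsilon_0>0$ such that

$$T(G)\in N\quad\text{and}\quad|T(G)|\le4B\|G-F\|\qquad\text{if }\|G-F\|\le\varepsilon_0 .\tag{2.4}$$

Indeed, $t=T(G)$ is small and $M_G(t)\le0$, so $|t|^2/4\le M_F(t)-M_G(t)\le B|t|\,\|G-F\|$.

**Lemma 2.** Let $\chi:\mathbf R\to\mathbf R^p$ be bounded and Borel with $\int\chi\,dF=0$, and let $r_t=\rho_t-t\cdot\chi$. The following are equivalent.

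(a) $V_{k(t)}(r_t)=o(|t|)$.

(b) $|\int r_t\,d(G-F)|\le\eta(t)|t|(|t|+\|G-F\|)$ for all $G$, where $\eta(t)\to0$ as $t\to0$.

(c) For every local sequence, $\beta_j(u)-u\cdot\varepsilon_j^{-1}\int\chi\,d(G_j-F)\to0$ locally uniformly.

They imply that $\chi$ is a version of $\dot\rho$ whose coordinates have variation at most $B$.

**Proof.** By Lemma 1, (a) and (b) are each equivalent to $\Omega(r_t,|t|)=o(|t|^2)$. The expression in (c) equals $\varepsilon_j^{-2}\int r_{\varepsilon_ju}\,d(G_j-F)$, so (b) implies (c). For the converse, let $t_j\to0$ and $\|G_j-F\|\le|t_j|$, and apply (c) with $\varepsilon_j=|t_j|$ and $u=t_j/|t_j|$.

Finally, $\operatorname{osc}(r_t;\mathbf R)\le V_{k(t)}(r_t)$ and $\int r_t\,dF=O(|t|^2)$. Hence (a) gives $\sup_x|r_t(x)|=o(|t|)$. So $\chi$ is a version of $\dot\rho$, and its $i$th coordinate is the pointwise limit of $\rho_{he_i}/h$, where $e_i$ is the $i$th unit vector. Now use (A1). □

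**Lemma 3.** Let $\beta$ be Lipschitz on $\mathbf R^p$ with constant $K$, with $\beta(0)=0$. Let $P_\beta(y)$ be the set of minimizers of $\frac12|u-y|^2+\beta(u)$.

(i) $P_\beta(y)$ is nonempty and lies within $2K$ of $y$. For almost every $y$ it is a single point $u_\beta(y)$.

(ii) If $y-\kappa\in P_\beta(y)$ for almost every $y$, then $\beta(u)=\kappa\cdot u$.

(iii) Let $U$ be $N(0,\Lambda)$ with $\Lambda$ nonsingular. If $\beta$ is not linear, then for all small $a>0$ the continuous function $z\mapsto\operatorname{Cov}u_{a\beta}(z+U)$ is not constant.

**Proof.** (i) A minimizer $u$ exists and satisfies $\frac12|u-y|^2\le\beta(y)-\beta(u)\le K|u-y|$. It is a subgradient at $y$ of the finite convex function $y\mapsto\sup_u\{y\cdot u-\frac12|u|^2-\beta(u)\}$, which is differentiable almost everywhere.

(ii) Put $\tilde\beta(u)=\beta(u)-\kappa\cdot u$ and $v=y-\kappa$. The hypothesis says that $\tilde\beta(v)-\tilde\beta(u)\le\frac12|u-v|^2$ for all $u$ and almost all $v$. By continuity this holds for all $v$. Interchanging $u$ and $v$ shows that $\tilde\beta$ has derivative zero everywhere.

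(iii) For almost every $y$, the vector $w=(u_{a\beta}(y)-y)/a$ has norm at most $2K$ and minimizes $\frac12|w|^2+[\beta(y+aw)-\beta(y)]/a$. By Rademacher's theorem, along any sequence $a\downarrow0$ it tends to $-\nabla\beta(y)$ almost everywhere. Let $H(z)$ be the Hessian of $z\mapsto E\beta(z+U)$. Differentiating the normal density gives $E[U\nabla\beta(z+U)^\tau]=\Lambda H(z)$. Hence, by dominated convergence,

$$\operatorname{Cov}u_{a\beta}(z+U)=\Lambda-a[\Lambda H(z)+H(z)\Lambda]+o(a)$$

for each $z$. Suppose that the left side is constant in $z$ along a sequence $a\downarrow0$. Since $H\mapsto\Lambda H+H\Lambda$ is injective, $H(z)$ is constant. It is the derivative of the bounded function $E\nabla\beta(z+U)$, so it is zero. By completeness of the normal location family, $\nabla\beta$ is almost everywhere constant, and $\beta$ is linear. □

**Lemma 4.** Assume (A3). Let $n$ run through a sequence along which $(n^{-1/2},G_n)$ is a local sequence with profile $\beta$, and let the sample come from $G_n$. Put $c^2=\lambda/(1-\lambda)$, and let $Z,Z_1,Z_2,\dots$ be independent $N(0,\Sigma)$. Then

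$$ns_d^2(m)\to c^{-2}\operatorname{Cov}[u_\beta(Z+cZ_1)\mid Z]\quad\text{in distribution}.\tag{2.5}$$

**Proof.** Let $f_{n,u}=n^{1/2}\rho_{u/\sqrt n}$ and $\chi_n=(f_{n,e_1},\dots,f_{n,e_p})^\tau$. For fixed $u$ and $w$, the functions $f_{n,u}$ and $f_{n,u}f_{n,w}$ are uniformly bounded and have uniformly bounded variation. Their integrals under $G_n$ and $F$ thus differ by $O(n^{-1/2})$, and (A2) gives

$$\int f_{n,u}\,dG_n\to0,\qquad\int f_{n,u}f_{n,w}\,dG_n\to u\cdot\Sigma w .$$

In particular, $\int(f_{n,u}-u\cdot\chi_n)^2dG_n\to0$. Put $Y_v=-n^{1/2}\int\chi_n\,d(F_{ns_v}-G_n)$. By Chebyshev's inequality,

$$n^{1/2}\int f_{n,u}\,d(F_{ns_v}-G_n)+u\cdot Y_v\to_p0 .$$

The left side is Lipschitz in $u$, with constant at most a multiple of $n^{1/2}\|F_{ns_v}-G_n\|=O_p(1)$. So the convergence is locally uniform. With (2.3), we obtain, locally uniformly,

$$nM_{F_{ns_v}}(u/\sqrt n)=\tfrac12|u|^2+\beta(u)-u\cdot Y_v+o_p(1).\tag{2.6}$$

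Fix $l$. For $v\ne v'$ we have $|s_v\cap s_{v'}|/n\to_p(1-\lambda)^2$. Given the subsets,

$$\operatorname{Cov}(Y_v,Y_{v'})=\frac{n|s_v\cap s_{v'}|}{(n-d)^2}(\Sigma+o(1)),$$

which tends in probability to $\Sigma$ if $v\ne v'$ and to $(1+c^2)\Sigma$ if $v=v'$. The $Y_v$ are sums of independent terms bounded by $O(n^{-1/2})$. Hence $(Y_v)_{v\le l}\to(Z+cZ_v)_{v\le l}$ in distribution.

Let $\xi_v=n^{1/2}\hat\theta_{s_v}$ if $\|F_{ns_v}-F\|\le\varepsilon_0$, and $\xi_v=0$ otherwise. The inequality of Dvoretzky, Kiefer and Wolfowitz (1956) gives $P(\|F_{ns_v}-G_n\|>x)\le Ce^{-2(n-d)x^2}$. Since $m$ grows polynomially, with probability tending to one $\xi_v=n^{1/2}\hat\theta_{s_v}$ for all $v\le m$. By (2.4), also $E|\xi_v|^4=O(1)$.

By (2.6), any subsequential weak limit $(\xi,Y)$ of $(\xi_v,Y_v)$ satisfies $\xi\in P_\beta(Y)$ almost surely. As $Y$ has a density, Lemma 3(i) gives

$$(\xi_v)_{v\le l}\to(u_\beta(Z+cZ_v))_{v\le l}\quad\text{in distribution}.$$

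The $\xi_v$ are exchangeable. For exchangeable real $\zeta_1,\dots,\zeta_m$ and $l\le m$,

$$E\Big(\frac1m\sum_{v\le m}\zeta_v-\frac1l\sum_{v\le l}\zeta_v\Big)^2=\Big(\frac1l-\frac1m\Big)(E\zeta_1^2-E\zeta_1\zeta_2)\le\frac{2E\zeta_1^2}{l}.$$

Apply this to the entries of $\xi_v$ and $\xi_v\xi_v^\tau$. Let $n\to\infty$ and then $l\to\infty$, using the law of large numbers given $Z$. The averages of $\xi_v$ and $\xi_v\xi_v^\tau$ over $v\le m$ then converge jointly in distribution to the first two conditional moments of $u_\beta(Z+cZ_1)$ given $Z$. Since $(n-d)/d\to c^{-2}$, (2.5) follows. □

**Lemma 5.** Assume (A3). If every profile is linear, then $s_d^2(m)$ is locally uniformly consistent at $F$. Otherwise the conclusion of Theorem 2(ii) holds.

**Proof.** If $\beta(u)=\kappa\cdot u$, then $u_\beta(y)=y-\kappa$ and the limit in (2.5) is $\Sigma$. When $\|G_n-F\|\le Ln^{-1/2}$, every subsequence has a further subsequence with a profile. This proves the first assertion.

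Now let $(\varepsilon_j,G_j)$ have a nonlinear profile $\beta$, and put $n_j=\lceil\varepsilon_j^{-2}\rceil$. We may assume that $n_j$ increases strictly. For $0<a\le1$, the local sequence $(n_j^{-1/2},F+a(G_j-F))$ has profile $a\beta$. For small $a$ it lies in the required neighborhoods, and the limit in (2.5) is nondegenerate by Lemma 3(iii). □

**Proof of Theorem 1.** (i) Let $\varepsilon=\|G-F\|\to0$ and $\hat t=T(G)\to0$. By Lemma 2, $b=\int\dot\rho\,d(G-F)=O(\varepsilon)$ and

$$M_G(t)=\tfrac12|t|^2+t\cdot b+o(|t|^2+|t|\varepsilon)$$

as $t\to0$, uniformly in $G$. We compare values of the criterion, as in Pollard (1985). From $M_G(\hat t)\le M_G(0)$ we get $\hat t=O(\varepsilon)$. From $M_G(\hat t)\le M_G(-b)$ we then get $|\hat t+b|^2=o(\varepsilon^2)$, which is (2.1).

(ii) Sufficiency follows from (i) and (A3). Conversely, assume (2.1). By (2.4), $\int\phi\,d(G-F)=O(\|G-F\|)$. So any local sequence has a subsequence with a profile $\beta$ along which $\varepsilon_j^{-1}\int\phi\,d(G_j-F)$ converges, say to $-\kappa$.

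For $y\in\mathbf R^p$, choose $a$ so large that $dF^y=(1-a^{-1}y\cdot\Sigma^{-1}\dot\rho)\,dF$ is a probability distribution, and put

$$G_j^y=(1-a\varepsilon_j)G_j+a\varepsilon_jF^y .$$

By (A2), $(\varepsilon_j,G_j^y)$ is a local sequence with profile $\beta(u)-y\cdot u$. By (2.1),

$$T(G_j^y)/\varepsilon_j\to Ay-\kappa,\qquad A=-\Big(\int\phi\dot\rho^\tau dF\Big)\Sigma^{-1}.$$

By (2.3), this limit minimizes $\frac12|u|^2+\beta(u)-y\cdot u$. That is, $Ay-\kappa\in P_\beta(y)$ for every $y$.

The special case $G_j=F$, where $\beta=0$ and $\kappa=0$, shows that $A=I$. In the general case Lemma 3(ii) now gives $\beta(u)=\kappa\cdot u$. Thus Lemma 2(c) holds with $\chi=-\phi$, and (2.2) follows. □

**Proof of Theorem 2.** (i) By Theorem 1 and Lemma 2(c), every profile is a limit of linear functions and so is linear. Apply Lemma 5.

(ii) By Lemma 5 and Theorem 1, it suffices to prove (2.2) when every profile is linear. By convexity, $\chi_i(x)=\lim_{h\downarrow0}\rho_{he_i}(x)/h$ exists for every $x$, and for small $h>0$,

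$$-\rho_{-he_i}/h\le\chi_i\le\rho_{he_i}/h .$$

By (A1) and (A2), $\chi=(\chi_1,\dots,\chi_p)^\tau$ is bounded and has mean zero under $F$.

Let a local sequence have profile $\kappa\cdot u$. Take $h=w\varepsilon_j$ with $w>0$ fixed, and integrate the inequalities under $G_j$. By (2.3), all limit points of $\varepsilon_j^{-1}\int\chi_i\,dG_j$ lie in $[\kappa_i-w/2,\kappa_i+w/2]$. Since $w$ is arbitrary, $\varepsilon_j^{-1}\int\chi\,d(G_j-F)\to\kappa$. This verifies Lemma 2(c). □

Taking $G_n=F$ in Lemma 4 gives $\beta=0$. Under (A1)–(A3), therefore, consistency at $F$ itself does not require Fréchet differentiability. The role of linearity in Lemma 5 parallels its role in the bootstrap theory of directionally differentiable maps (Dümbgen, 1993; Fang and Santos, 2019). Here, however, the nonlinear profiles arise from fine-scale perturbations of $F$, and they are detected by the variance alone.

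## 3. Applications to location estimators

Let $\psi$ be right-continuous and of bounded variation, and let $\mu=d\psi$. The location M-functional with score $\psi$ has criterion $\rho(x,t)=\int_0^{x-t}\psi(y)dy$. Put $\Psi(t)=\int\psi(x-t)dF(x)$ and consider the following condition.

**(B)** $\Psi(\theta)=0$ and $\Psi'(\theta)=-\gamma<0$. The function $\psi(\cdot-\theta)$ is $F$-almost everywhere continuous and is not $F$-almost everywhere zero. The functional $T$ is continuous at $F$.

For example, (B) holds for global minimizers when $F$ is normal and $\psi$ is nondecreasing and takes both signs. Translating $F$, we take $\theta=0$, so that

$$\rho_t(x)=-\int_0^t\psi(x-s)ds .$$

Then (B) implies (A1)–(A3), with $\dot\rho=-\psi$ and $\Gamma=\gamma$. We compute profiles on the original parameter scale, since rescaling to $\Gamma=1$ preserves both linearity and periodicity.

Write $\Delta_h^2\psi(x)=\psi(x+h)-2\psi(x)+\psi(x-h)$, and let $\|\ \|_1$ be the Lebesgue $L^1$ norm. Call $\psi$ *smooth* if

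$$\|\Delta_h^2\psi\|_1=o(h)\quad\text{as }h\downarrow0 .\tag{3.1}$$

For necessity we assume that for each $R$ there is $c_R>0$ with

$$F(A)\ge c_R\operatorname{Leb}(A)\quad\text{for all Borel }A\subset[-R,R].\tag{3.2}$$

**Theorem 3.** Assume (B).

(i) Suppose that $\psi$ is monotone or $F$ has a bounded density. If $\psi$ is smooth, then $T$ is Fréchet differentiable and $s_d^2(m)$ is locally uniformly consistent at $F$.

(ii) Suppose that (3.2) holds. If $\psi$ is not smooth, then $T$ is not Fréchet differentiable at $F$ and the conclusion of Theorem 2(ii) holds.

Redescending scores are covered. For a monotone score, Fréchet differentiability at a normal distribution implies Fréchet differentiability at every $F$ satisfying (B), including discrete ones. Two lemmas connect (3.1) with (2.2).

**Lemma 6.** Let $J_i=[ih,(i+1)h]$ and $J_i^*=[(i-1)h,(i+2)h]$ for integers $i$. Let $E_i$ be the error of best uniform approximation of $\psi$ on $J_i^*$ by an affine function. If $\psi$ is smooth, then $\sum_iE_i\to0$ as $h\downarrow0$.

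**Proof.** Fix an integer $L\ge2$ and put $\eta=4h/L$. For $x\in\mathbf R$ and $0\le l<L$, let $A_l=(x+l\eta,x+(l+1)\eta]$ and $\delta_l=\mu(A_l)$. Put

$$S(x)=\sum_{l<L-1}|\delta_{l+1}-\delta_l|,\qquad D(x)=\sum_{l<L}\big(|\mu|(A_l)-|\delta_l|\big).$$

Then $|\delta_l-\delta_0|\le S$ and $|\mu|(A_l)\le|\delta_0|+S+D$. It follows that on $[x,x+4h]$ the affine function $y\mapsto\psi(x)+(y-x)\delta_0/\eta$ is within $LS+D+2|\delta_0|$ of $\psi$.

For $x\in J_{i-2}$ this interval contains $J_i^*$. Integrating in $x$ and summing over $i$ gives

$$h\sum_iE_i\le L^2\|\Delta_\eta^2\psi\|_1+L\big(\eta\|\psi\|_V-\|\psi(\cdot+\eta)-\psi\|_1\big)+2\eta\|\psi\|_V .$$

The first term is $o(h)$ by (3.1). For the second, note that $\eta^{-1}\int_0^\eta\psi(\cdot+s)ds$ tends pointwise to $\psi$ and has variation $\eta^{-1}\|\psi(\cdot+\eta)-\psi\|_1\le\|\psi\|_V$. By lower semicontinuity this variation tends to $\|\psi\|_V$, so the second term is also $o(h)$. Hence $\limsup\sum_iE_i\le8\|\psi\|_V/L$, and $L$ is arbitrary. □

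**Lemma 7.** Under (3.2), for bounded Borel $g$ and $0<h\le1$,

$$\int_{-R}^R|g(x+h)-g(x)|dx\le(1+c_{R+1}^{-1})\,h\,V_{k(h)}(g).$$

**Proof.** The integrand is at most the sum of $\operatorname{osc}(g;I_j)$ over the $I_j$ meeting $[x,x+h]$. The interior of $I_j$ has $F$-measure at most $h$, so $I_j\cap[-R,R+1]$ has length at most $h/c_{R+1}$. The points $x\in[-R,R]$ for which $I_j$ is counted thus form a set of measure at most $h+h/c_{R+1}$. □

**Proof of Theorem 3.** (i) First,

$$Q(h):=\int|\mu|([y-2h,y+2h])\,dF(y)=O(h).\tag{3.3}$$

For a bounded density this follows from Fubini's theorem. For monotone $\psi$ it follows from $Q(h)\le|\Psi(-3h)-\Psi(3h)|$.

Let $h=|t|\le1$, $k=k(t)\le2/h$ and

$$g_t(x)=\frac{\rho_t(x)+t\psi(x)}{t}=\frac1t\int_0^t[\psi(x)-\psi(x-s)]ds .$$

We must show that $V_k(g_t)\to0$. An affine score would make $g_t$ constant, so $\operatorname{osc}(g_t;J_i)\le4E_i$. The variation of $g_t$ on $J_i$ is at most $2|\mu|(J_i^*)$. Moreover, $J_i$ meets at most $kF(J_i)+2$ of the cells $I_j$. Therefore

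$$V_k(g_t)\le\sum_i\sum_j\operatorname{osc}(g_t;I_j\cap J_i)\le\sum_i\min\big\{4(kF(J_i)+2)E_i,\ 2|\mu|(J_i^*)\big\}.$$

Fix $K>0$. Use the first bound when $F(J_i)\le Kh$, and the second otherwise. Since $\sum_iF(J_i)|\mu|(J_i^*)\le2Q(h)$, we obtain

$$V_k(g_t)\le8(K+1)\sum_iE_i+\frac{4Q(h)}{Kh}.$$

Let $h\to0$ and then $K\to\infty$. Lemma 6 and (3.3) give (2.2), and Theorems 1 and 2(i) apply.

(ii) By Lemma 5 and Theorem 2(i), it suffices to show that $\psi$ is smooth if every profile is linear. Fix $0<a\le1$ and put

$$\bar\psi_h(x)=\frac1{ah}\int_0^{ah}\psi(x-s)ds,\qquad g_h=\frac{\rho_{(1+a)h}-\rho_h-\rho_{ah}}{ah}=\bar\psi_h-\bar\psi_h(\cdot-h).$$

Every profile satisfies $\beta(1+a)-\beta(1)-\beta(a)=0$. A subsequence argument thus gives $\Omega(g_h,h)=o(h)$, and Lemma 1 gives $V_{k(h)}(g_h)\to0$. By Lemma 7, $\int_{-R}^R|\Delta_h^2\bar\psi_h|dx=o(h)$.

Now $\|\psi-\bar\psi_h\|_1\le ah\|\psi\|_V$, and for $h\le1$,

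$$\int_{|x|>R}|\Delta_h^2\psi|\,dx\le2h\,|\mu|(\{|x|>R-1\}).\tag{3.4}$$

Hence

$$\limsup_{h\downarrow0}h^{-1}\|\Delta_h^2\psi\|_1\le4a\|\psi\|_V+2|\mu|(\{|x|>R-1\}).$$

Let $a\to0$ and $R\to\infty$. □

Smoothness is also necessary for differentiability of location functionals that are not M-functionals, such as L-, R- and minimum distance functionals.

**Proposition 1.** Let $F$ have a bounded density and satisfy (3.2). Let $T$ be any real functional with $T(G(\cdot-h))=T(G)+h$. If $T$ is Fréchet differentiable at $F$ with an influence curve $\phi$ of bounded variation, then $\phi$ satisfies (3.1).

**Proof.** If $\|G-F\|\le h$, then $\|G(\cdot-h)-F\|=O(h)$. Applying (2.1) to both distributions gives

$$h=\int[\phi(x+h)-\phi(x)]dG(x)+o(h),$$

uniformly in such $G$. Subtracting the case $G=F$ yields $\Omega(\phi(\cdot+h)-\phi,h)=o(h)$. Now use Lemmas 1 and 7, together with (3.4) for the right-continuous modification of $\phi$. □

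Rounding is a familiar perturbation that is small in the sup-norm although it moves every observation. The next result shows that the jackknife needs less than smoothness to withstand it.

**Theorem 4.** Assume (B), and let $F$ have a bounded, continuous and positive density $f$. Compute $s_d^2(m)$ from a sample from $F$ rounded to the nearest points of $a_n+h_n\mathbf Z$. Then $ns_d^2(m)\to_p\sigma^2$ for all sequences $a_n$ and $0<h_n=O(n^{-1/2})$ if and only if

$$\hat\mu(\omega)=\int e^{i\omega x}d\psi(x)\to0\quad\text{as }|\omega|\to\infty .\tag{3.5}$$

**Proof.** Let $d\nu=f\,d\mu$. Trigonometric polynomials are dense in $L^1$ of any finite measure on $\mathbf R$, so (3.5) is preserved when a measure is multiplied by an integrable function. Applying this to $f$ and to $1/f$ shows that (3.5) is equivalent to $\hat\nu(\omega)\to0$.

Put $w(y)=\frac12-y+\lfloor y\rfloor$. The rounded observations have distribution function

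$$G_n(x)=F\big(x+h_nw((x-a_n)/h_n)\big),$$

so $\|G_n-F\|=O(h_n)$. Let $\varepsilon_n=n^{-1/2}$. Any subsequence has a further subsequence along which $(\varepsilon_n,G_n)$ has a profile $\beta$, $h_n/\varepsilon_n\to b<\infty$, and

$$\int e^{2\pi il(z-a_n)/h_n}d\nu(z)\to b_l\quad\text{for every integer }l\ne0 .$$

If $b=0$, then $\beta=0$. Suppose that $b>0$, and let

$$W(y)=\int_0^yw(x)dx=\frac1{12}-\sum_{l\ne0}\frac{e^{2\pi ily}}{4\pi^2l^2}.$$

Fubini's theorem, followed by the mean value theorem and dominated convergence, gives

$$\begin{aligned}\beta_n(u)&=\varepsilon_n^{-1}\int\!\!\int_0^u(G_n-F)(z+\varepsilon_nv)\,dv\,d\mu(z)\\&=\frac{h_n^2}{\varepsilon_n^2}\int\Big[W\Big(\frac{z-a_n+\varepsilon_nu}{h_n}\Big)-W\Big(\frac{z-a_n}{h_n}\Big)\Big]d\nu(z)+o(1).\end{aligned}$$

Consequently,

$$\beta(u)=b^2\sum_{l\ne0}\frac{b_l(1-e^{2\pi ilu/b})}{4\pi^2l^2}.\tag{3.6}$$

Under (3.5), all the $b_l$ vanish. Then $\beta=0$, and Lemma 4 gives consistency.

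If (3.5) fails, choose $\omega_j\to\infty$ with $|\hat\nu(\omega_j)|$ bounded away from zero. Use the grid width $2\pi/\omega_j$ at the sample size $n_j=\lceil(\omega_j/2\pi)^2\rceil$. Along a subsequence, (3.6) holds with $b=1$ and $b_1\ne0$, so $\beta$ is periodic and not constant.

Rescale the parameter so that $\Gamma=1$. The function $\zeta(y)=u_\beta(y)-y$ is bounded and periodic. By Lemma 3(ii), it is not almost everywhere constant. With $U=cZ_1$,

$$\operatorname{Var}u_\beta(z+U)=\operatorname{Var}U+2E[U\zeta(z+U)]+\operatorname{Var}\zeta(z+U).$$

Average over one period in $z$. The middle term averages to zero, and the last is positive. So the left side exceeds $\operatorname{Var}U$ on a nonempty open set, and the limit in (2.5) exceeds $\sigma^2$ with positive probability. □

Finally, we show that the conditions are distinct. Take $F$ normal and let $T$ be a global minimizer. For a location score, continuity in total variation is equivalent to absolute continuity (Plessner, 1929). It implies (3.1), because $\|\Delta_h^2\psi\|_1\le h\|\psi(\cdot+h)-\psi\|_V$.

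Piranian (1966) and Shapiro (1968) constructed continuous, nonconstant, nondecreasing singular functions on $[0,1]$ whose second differences are uniformly $o(h)$. Extend such a function continuously by constants, and subtract a constant so that it takes both signs. The endpoints contribute $o(h)$ to (3.1), so this score is smooth. Its M-functional is Fréchet differentiable, although the total variation condition fails and $\psi'=0$ almost everywhere.

Next let $\psi=C_\alpha-\frac12$, where $C_\alpha$ is the distribution function of the Cantor measure on $[0,1]$ with dissection ratio $\alpha\in\{1/3,2/5\}$. Put $h=\alpha^l/4$. Each of the $2^l$ intervals of stage $l$ has a gap of length at least $2h$ on its left. If $x_0$ is its left endpoint, then $\Delta_h^2\psi(x)=\mu([x_0,x+h])$ for $x\in[x_0-h,x_0]$. Self-similarity gives

$$\|\Delta_h^2\psi\|_1\ge4h\int_0^{1/4}C_\alpha(s)ds,$$

so neither score is smooth. By Salem (1943), for $0<\alpha<1/2$ the Cantor measure satisfies (3.5) exactly when $1/\alpha$ is not a Pisot number. The number $3$ is Pisot, while $5/2$ is not an algebraic integer. Lemma 4 and Theorems 3 and 4 therefore give the following classification.

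| Bounded nondecreasing score taking both signs | Jackknife consistent at $F$ | Consistent under all $O(n^{-1/2})$ roundings | Fréchet differentiable and locally uniformly consistent | Continuous in total variation |
|---|---|---|---|---|
| Cantor, $\alpha=1/3$ | yes | no | no | no |
| Cantor, $\alpha=2/5$ | yes | yes | no | no |
| Singular and smooth | yes | yes | yes | no |
| Absolutely continuous | yes | yes | yes | yes |

## References

Bednarski, T. and Clarke, B. R. (1998). On locally uniform expansions of regular functionals. *Discuss. Math. Algebra Stochastic Methods* **18**, 155–165.

Bednarski, T., Clarke, B. R. and Kolkiewicz, W. (1991). Statistical expansions and locally uniform Fréchet differentiability. *J. Austral. Math. Soc. A* **50**, 88–97.

Boos, D. D. and Serfling, R. J. (1980). A note on differentials and the CLT and LIL for statistical functions, with application to M-estimates. *Ann. Statist.* **8**, 618–624.

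Clarke, B. R. (1983). Uniqueness and Fréchet differentiability of functional solutions to maximum likelihood type equations. *Ann. Statist.* **11**, 1196–1205.

Clarke, B. R. (1986). Nonsmooth analysis and Fréchet differentiability of M-functionals. *Probab. Theory Related Fields* **73**, 197–209.

Dudley, R. M. (1992). Fréchet differentiability, $p$-variation and uniform Donsker classes. *Ann. Probab.* **20**, 1968–1982.

Dümbgen, L. (1993). On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields* **95**, 125–140.

Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27**, 642–669.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Rev. Econ. Stud.* **86**, 377–412.

Heesterman, C. C. and Gill, R. D. (1992). A central limit theorem for M-estimators by the von Mises method. *Statist. Neerlandica* **46**, 165–177.

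Piranian, G. (1966). Two monotonic, singular, uniformly almost smooth functions. *Duke Math. J.* **33**, 255–262.

Plessner, A. (1929). Eine Kennzeichnung der totalstetigen Funktionen. *J. Reine Angew. Math.* **160**, 26–32.

Pollard, D. (1985). New ways to prove central limit theorems. *Econometric Theory* **1**, 295–313.

Salem, R. (1943). Sets of uniqueness and sets of multiplicity. *Trans. Amer. Math. Soc.* **54**, 218–228.

Sendov, B. and Popov, V. A. (1988). *The Averaged Moduli of Smoothness*. Wiley, Chichester.

Shao, J. (1988a). Consistency of jackknife variance estimators. Technical Report #88-58, Department of Statistics, Purdue University.

Shao, J. (1988b). Statistical functionals, differentiability and jackknife. Technical Report #88-56, Department of Statistics, Purdue University.

Shao, J. (1993). Differentiability of statistical functionals and consistency of the jackknife. *Ann. Statist.* **21**, 61–75.

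Shao, J. and Wu, C. F. J. (1989). A general theory for jackknife variance estimation. *Ann. Statist.* **17**, 1176–1197.

Shapiro, H. S. (1968). Monotonic singular functions of high smoothness. *Michigan Math. J.* **15**, 265–275.

Zygmund, A. (1945). Smooth functions. *Duke Math. J.* **12**, 47–76.
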